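# How many extra restarts does it take to know they were enough?

Claude

*Autonomous unpublished manuscript*

## Abstract

A multistart optimizer would like to stop as soon as the missing mass, the total probability of the local minima it has not found, drops below a threshold $c$. It cannot observe that moment. How many extra restarts does it need if it may stop too early with probability at most $\delta$? For $c\le 1/2$, $\delta\le 1/4$ and problems with at most $N\ge2$ minima, we show that the optimal worst-case expected number is

$$\Theta\left(\frac{N^{2/3}\ln^{1/3}(1/\delta)+\ln(1/\delta)}{c}\right).$$

The lower bound holds for every rule based on the outcomes of independent restarts, even one that knows $N$. The upper bound is attained by a randomized rule that does not know $N$ and is valid for every discrete distribution. In contrast, a valid rule that does not know $N$ loses a factor $(\ln\ln N)^{1/3}$ for infinitely many $N$ if it thresholds the Good-Turing estimator or sees only which restarts were new. We also refute the hypothesis of Dick, Wong and Dann that their Good-Turing rule is valid without a bound on $N$.

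## 1 Introduction

Non-convex objectives are commonly minimized by running a local search from many random initializations. Dick, Wong and Dann (2014) proposed to stop once the missing mass is certified to be below a threshold $c$. Their guarantee needs a known bound $N$ on the number of local minima, and they asked whether this requirement can be removed.

A union bound over time removes it, but makes the rule stop later. To measure such costs, we compare a rule with an oracle that stops exactly when the missing mass drops below $c$. The question becomes: *How far must a reliable rule lag behind the oracle, and does knowing $N$ help?*

A rough calculation suggests the scale. Near the threshold, $K$ new minima take about $K/c$ restarts to find. Finding them measures the missing mass to within about $c/\sqrt K$, and it may lower the missing mass by as little as $cK/N$. The decline becomes visible when $K\approx N^{2/3}$.

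A rule that does not know $N$ has to try every scale $K$. By the law of the iterated logarithm, some scale will eventually mislead it unless its margins grow. This suggests that ignorance of $N$ costs a factor $(\ln\ln N)^{1/3}$.

We show that this cost is real for the usual kinds of rules, but that it can be avoided. Our rule uses repeat visits to recently found minima to predict whether the missing mass will keep falling well beyond the period observed. It takes a risk only when the answer is yes. Such a decline soon carries the missing mass below $c$, so only a few risks are ever taken while stopping would be an error. The rule is optimal in the worst case up to an absolute constant, jointly in $N$, $c$ and $\delta$ (Theorems 1–3). Theorem 4 gives the larger lower bound for the usual rules.

### 1.1 Problem Formalization

The restarts return independent labels $i_1,i_2,\dots$ from an unknown distribution $p$ on a countable set of local minima. The missing mass and the oracle stopping time are

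$$M_n=\sum_{i\notin\{i_1,\dots,i_n\}}p_i,\qquad \tau^*=\min\{n:M_n<c\}.$$

Let $F_j(n)$ be the number of minima returned exactly $j$ times in $n$ restarts. The Good-Turing estimator of $M_n$ is $G_n=F_1(n)/n$ (Good, 1953).

A *rule* is a stopping time $\tau$ that may use the labels and independent randomness. It does not see or choose the initial points. A rule is *valid* for $p$ if $\mathbb P_p(\tau<\tau^*)\le\delta$, that is, if it stops with $M_\tau\ge c$ with probability at most $\delta$. Let $\mathcal P_N$ be the set of distributions with at most $N$ atoms. The *delay* of a rule is

$$\Delta_N(\tau)=\sup_{p\in\mathcal P_N}\mathbb E_p(\tau-\tau^*)^+ .$$

Unless stated otherwise, $0<c\le1/2$ and $0<\delta\le1/4$. We write $\ell=\ln(1/\delta)$.

## 2 Overview of Existing Results

### 2.1 Stopping Rules

**Bayesian and heuristic rules.** The rules of Boender and Rinnooy Kan (1987) depend on the number of restarts and the number of distinct minima found. The double-box rule of Lagaris and Tsoulos (2008) depends on the times of new discoveries and on auxiliary randomness. Neither comes with a distribution-free guarantee on $M_\tau$.

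**The HCS rule.** The closest work is Dick et al. (2014). Their high-confidence stopping (HCS) rule stops when

$$G_n+(2\sqrt2+\sqrt3)\sqrt{\ln(3/\delta)/n}<c. \tag{1}$$

The left side is the fixed-time confidence bound of McAllester and Schapire (2000). Their Theorem 1 bounds the error probability by a quantity that grows with $N$. Their Hypothesis 1, left open, states that the error probability is always at most $\delta$.

**Rules with other targets.** Amorim (2026) uses Good-Turing estimates to assess the chance that another K-means restart improves the objective. Colombi et al. (2026) derive stopping rules from bounds on the largest unseen probability in a Bernoulli product model. We know of no earlier determination of the delay $\Delta_N$.

### 2.2 Sequential Testing and Extrapolation

Farrell (1964) showed that sequentially testing the sign of a mean costs an iterated logarithm when its size is unknown. Theorem 4 is a result of this type. One half of its proof sums a change-of-measure bound over disjoint time windows, an idea also used by Chen and Li (2015).

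Predicting future discoveries by signed combinations of counts goes back to Good and Toulmin (1956). Orlitsky, Suresh and Wu (2016) extended the range of prediction to a logarithmic multiple of the sample size. Wu and Yang (2019) used Chebyshev polynomials to estimate support size. Proposition 1 adapts these ideas to return times. The Poisson embedding is classical (Karlin, 1967), and Lladser, Gouet and Reeder (2011) used Poissonized waiting times for inference on the missing mass. The new step here is to use extrapolation to limit the number of scales at which a sequential test can err.

## 3 A stopping rule with optimal delay

We first construct a statistic that predicts the decline of the missing mass, then state the rule, and then analyze it.

### 3.1 Estimating the future decline

The rule simulates a clock on which the gaps between restarts are independent $\mathrm{Exp}(1)$ variables. On this clock, the visits to the minima form independent Poisson processes with rates $p_i$.

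Let $\pi=(\pi_1,\pi_2,\dots)$ list the minima in order of discovery. Let $t_a$ be the clock time of discovery $a$, let $w_a=p_{\pi_a}$, and let $m_a=1-w_1-\dots-w_a$. We set $t_0=0$. If there are fewer than $a$ minima, we set $t_a=\infty$ and $w_a=0$. Memorylessness gives three standard facts.

* **(F1)** Given $\pi_1,\dots,\pi_a$, an undiscovered minimum $i$ is discovered next with probability $p_i/m_a$.
* **(F2)** $t_{a+1}=t_a+\xi_a/m_a$, where the $\xi_a$ are independent $\mathrm{Exp}(1)$ variables, independent of $\pi$.
* **(F3)** Given $\pi$ and all $t_a$, the visits to the minima after their discovery are independent Poisson processes with rates $p_i$.

The next proposition shows that watching a minimum for one unit of time gives a statistic whose mean is comparable to the chance of a visit within $k$ units.

**Proposition 1.** *For each integer $k\ge2$ there is an explicit function $h_k$ on $(0,\infty)$, vanishing on $(1,\infty)$ and with $|h_k|\le9^k$, such that an exponential variable $Y$ of any rate $\lambda>0$ satisfies*

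$$\tfrac1{12}\min\{k\lambda,1\}\le\mathbb E h_k(Y)\le\min\{k\lambda,1\},\qquad \mathbb Eh_k(Y)^2\le81^k\min\{k\lambda,1\}.$$

*Proof.* Let $U_{k-1}$ be the Chebyshev polynomial of the second kind, and define

$$\Psi(u)=\frac{U_{k-1}(\sqrt u)^2}{k^2}=\sum_{r=0}^{k-1}\alpha_ru^r,\qquad h_k(y)=\sum_{r=0}^{k-1}\alpha_r\mathbb I\{y\le r/k\}.$$

The recurrence $U_{r+1}(x)=2xU_r(x)-U_{r-1}(x)$ gives $\sum_r|\alpha_r|\le9^k$. This bounds $h_k$. It also bounds the second moment, since $\mathbb P(Y\le1)\le\min\{\lambda,1\}$.

As $\Psi(1)=1$, we have $\mathbb Eh_k(Y)=1-\Psi(u)$ for $u=e^{-\lambda/k}$. Write $u=\cos^2\theta$ with $0<\theta<\pi/2$, and let $v=k^2\sin^2\theta$. Then

$$\Psi(u)=\frac{\sin^2k\theta}{v},\qquad 1-\Psi(u)=\frac2{k^2}\sum_{r,s=0}^{k-1}\sin^2((r-s)\theta).$$

Using $\sum_{r,s}(r-s)^2=k^2(k^2-1)/6$ and $|\sin d\theta|\le|d|\sin\theta$, we get $1-\Psi(u)\le\min\{v,1\}$.

If $k\theta\le\pi/2$, then $|\sin d\theta|\ge2|d|\theta/\pi$ for $|d|<k$, so $1-\Psi(u)\ge k^2\theta^2/\pi^2\ge v/10$. Otherwise $v\ge k^2\sin^2(\pi/2k)\ge2$, so $1-\Psi(u)\ge1/2$. In both cases $1-\Psi(u)\ge\min\{v,1\}/10$. Finally, $v=k^2(1-e^{-\lambda/k})$ lies between $\frac78\min\{k\lambda,1\}$ and $k\lambda$. □

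### 3.2 Description of the rule

Put $z_K=2\sqrt{\ell+2\ln K}$. A *level* is a power of two $K$ with $z_K\le\sqrt K$. Every level is at least $64$. For $b\in\{K,2K,\dots,K^2\}$, the *block* $(K,b)$ consists of discoveries $b-K+1,\dots,b$. It starts at time $t_{b-K}$ and has *length* $t_b-t_{b-K}$.

A level is *fine* if $K\ge K_0/\delta$, where $K_0$ is a sufficiently large absolute constant. For a fine level, put

$$k=\lceil3\sqrt{\ln K}\rceil,\qquad\Lambda=k\sqrt K .$$

The *score* of a block at a fine level is computed from the $K$ discoveries that follow it. If $t_{b+K}<\infty$, let $Y_a$ be the time from $t_{b+K}$ to the next visit to $\pi_a$, and set

$$Z_{K,b}=\sum_{a=b+1}^{b+K}h_k(cY_a/K).$$

The score is known at time $t_{b+K}+K/c$.

> **Algorithm 1: Extrapolating stopping rule**
>
> **Parameters:** threshold $c$, error probability $\delta$.
>
> **Rule:** Stop at the first clock time $\sigma$ at which some block $(K,b)$ passes one of two tests.
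>
> *Coarse test.* The block has been running for time $(K+z_K\sqrt K)/c$.
>
> *Fine test* (fine levels only, performed at time $t_{b+K}+K/c$). The block had length at least $(K+4\sqrt{\ell K})/c$, and $Z_{K,b}\ge13\Lambda$.

Let $\tau$ be the number of restarts made by time $\sigma$. Only finitely many tests can end in a bounded time interval, so $\tau$ is a well-defined randomized rule. The coarse test pays for a union bound through the term $\ln K$. The length threshold of the fine test has no such term.

### 3.3 Theoretical analysis

Fix a block at a fine level. Define

$$\varphi(w)=\min\{kKw/c,\,1\},\qquad V=\sum_{a=b+1}^{b+K}\varphi(w_a).$$

Condition on $\pi$ and all $t_a$, with $t_{b+K}<\infty$. By (F3) and Proposition 1, the score is a sum of independent terms bounded by $9^k$, and

$$V/12\le\mathbb EZ_{K,b}\le V,\qquad \operatorname{Var}Z_{K,b}\le81^kV. \tag{2}$$

Note that $81^k=K^{o(1)}$. The key step is that a high score near the threshold predicts that the threshold will soon be crossed.

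**Proposition 2.** *For every $p$, every block $(K,b)$ at a fine level, and every integer $1\le j\le k$, the event*

$$\mathcal B_{K,b,j}=\left\{Z_{K,b}\ge13\Lambda,\quad m_b\le c\big(1+j/\sqrt K\big),\quad m_{b+jK}\ge c\right\}$$

*has probability at most $K^{-4}$.*

*Proof.* Let $\Phi_a=\sum p_i\varphi(p_i)$, summed over the minima other than $\pi_1,\dots,\pi_a$. By (F1), the conditional mean of $\varphi(w_{a+1})$ given $\pi_1,\dots,\pi_a$ is $\Phi_a/m_a$. We will use the bound $\mathbb Ee^{sX}\le\exp((e^s-1)\mathbb EX)$ for $X\in[0,1]$, applied conditionally one term at a time.

Condition on $\pi_1,\dots,\pi_b$. We may assume $c\le m_b\le c(1+j/\sqrt K)$. For large $K_0$ we have $2k\le\sqrt K$, so $m_b\le2c$.

*Case 1: $\Phi_b\le5c\Lambda/K$.* For $a\ge b$, the variable $X_a=\varphi(w_{a+1})\mathbb I\{m_a\ge c\}$ has conditional mean at most $5\Lambda/K$. Taking $s=1$ gives

$$\mathbb P\Big(\sum_{a=b}^{b+K-1}X_a>12\Lambda\Big)\le e^{5(e-1)\Lambda-12\Lambda}\le e^{-3\Lambda}.$$

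On $\mathcal B_{K,b,j}$ this sum equals $V$. When $V\le12\Lambda$, Bernstein's inequality and (2) bound the conditional probability of $Z_{K,b}\ge13\Lambda$ by $\exp(-\Lambda/(26\cdot81^k))$.

*Case 2: $\Phi_b>5c\Lambda/K$.* If $a\ge b$ and $m_a\ge c$, then

$$\Phi_a\ge\Phi_b-(m_b-m_a)\ge 5c\Lambda/K-ck/\sqrt K=4c\Lambda/K .$$

Let $X_a=\varphi(w_{a+1})$ if $m_a\ge c$, and $X_a=1$ otherwise. Each $X_a$ has conditional mean at least $2\Lambda/K$. On $\mathcal B_{K,b,j}$, however,

$$\sum_{a=b}^{b+jK-1}X_a\le\frac{kK}{c}(m_b-m_{b+jK})\le j\Lambda .$$

Taking $s=-1$, this has probability at most $e^{j\Lambda-2(1-1/e)j\Lambda}\le e^{-\Lambda/4}$.

In both cases the total is at most $K^{-4}$ once $K_0$ is large enough. □

**Theorem 1.** *For every distribution on a countable set, Algorithm 1 stops almost surely and $\mathbb P(M_\tau<c)\ge1-\delta$.*

*Proof.* By Proposition 2, only $O(j^2)$ blocks, over all levels together, can have a high score and cause an error while $m_b$ is about $jc/\sqrt K$ above $c$. Each is long enough to pass the fine test with probability $\delta^4e^{-\Omega(j^2)}$. These terms are summable. The full proof is in the appendix. □

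**Theorem 2.** *There is an absolute constant $C$ such that Algorithm 1 satisfies, for every $N\ge1$,*

$$\Delta_N(\tau)\le C\,\frac{N^{2/3}\ell^{1/3}+\ell}{c}.$$

*Proof.* Consider a level $K$ of order $N^{2/3}\ell^{1/3}+\ell$. After the oracle stops, any four consecutive blocks at this level trigger a test with probability at least $1/2$. The appendix gives the details. □

## 4 Comparison Against Other Rules

The lower bounds use one family of problems. The distribution $p^{q,L}$ has a *heavy* minimum, labeled $0$, of mass $1-q$, and $L$ *light* minima of mass $q/L$ each. If $S_n$ counts the visits to light minima in $n$ restarts, then

$$M_n\ge q(1-S_n/L). \tag{3}$$

We use two standard facts about relative entropy. For any event $E$,

$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\ln\frac1{\mathbb P'(E)}-\ln2. \tag{4}$$

For Bernoulli distributions, $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$.

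### 4.1 Rules That Know the Number of Minima

**Theorem 3.** *There is an absolute constant $C'>0$ such that, for every $N\ge2$, every rule valid on $\mathcal P_N$ satisfies*

$$\Delta_N(\tau)\ge C'\,\frac{N^{2/3}\ell^{1/3}+\ell}{c}.$$

*Proof.* First let $p$ be the point mass at $0$, for which $\tau^*=1$. Under $p^{c,1}$, stopping after seeing only the label $0$ is an error. Hence $\mathbb E_p(1-c)^\tau\le\delta$. Jensen's inequality gives

$$\mathbb E_p\tau\ge\frac{\ell}{-\ln(1-c)}\ge\max\Big\{2,\frac\ell{2c}\Big\},$$

so $\Delta_N\ge\ell/(4c)$.

Let $L=N-1\ge N/2$. If $L<4\ell$, the last bound proves the theorem. Otherwise put

$$\eta=(\ell/2L)^{1/3}\le\tfrac12,\qquad q=c(1+\eta),\qquad n=\lfloor\eta L/(16c)\rfloor .$$

Let $\mathbb P$ and $\mathbb P'$ be the laws of the rule's randomness and the first $n$ restarts under $p^{c,L}$ and $p^{q,L}$. Then

$$\mathrm{KL}(\mathbb P\|\mathbb P')=n\,\mathrm{kl}(c,q)\le4nc\eta^2\le\ell/8.$$

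Let $E=\{\tau\le n,\ S_n\le\eta L/2\}$. By (3), $E$ is an error under $\mathbb P'$, so $\mathbb P'(E)\le\delta$. If $\mathbb P(E)\ge3/4$, then (4) would give a relative entropy of at least $\ell/4$. Therefore $\mathbb P(E)<3/4$. Markov's inequality gives $\mathbb P(S_n>\eta L/2)\le1/8$, and so $\mathbb P(\tau>n)\ge1/8$.

Under $p^{c,L}$, the oracle has stopped once it has seen the heavy minimum and one light minimum. Thus $\mathbb E\tau^*\le2/c$, and

$$\Delta_N\ge\frac{n+1}8-\frac2c\ge\frac{N^{2/3}\ell^{1/3}}{256c}-\frac2c .$$

The first bound gives $2/c\le8\Delta_N$, so $9\Delta_N\ge N^{2/3}\ell^{1/3}/(256c)$. Averaging this with $\Delta_N\ge\ell/(4c)$ completes the proof. □

### 4.2 Rules That Do Not Extrapolate

In a *dust model* $\mathbb Q$, each restart returns with probability $c$ a fresh label that never recurs. Otherwise it returns a draw from a fixed discrete distribution. Here $S_n$ counts the dust labels. We write $\mathbb Q_0$ for the dust model whose discrete part is the single label $0$.

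Lemma 1 in the appendix shows that a rule which stops under a dust model also errs on some problem with finitely many minima, provided the rule uses labels only through their equalities. This settles the open hypothesis.

**Proposition 3.** *Hypothesis 1 of Dick et al. (2014) is false. For all $c,\delta,\epsilon\in(0,1)$, there is a finitely supported distribution on which the HCS rule stops with $M_\tau\ge c$ with probability at least $1-\epsilon$.*

*Proof.* Under $\mathbb Q_0$ we have $nG_n\le S_n+1$. The law of the iterated logarithm gives $\liminf_n(S_n-cn)/\sqrt n=-\infty$ almost surely. Hence (1) holds for some $n$ almost surely, and Lemma 1 applies. □

Widening the margin in (1) can restore validity, but it cannot give the optimal delay. We prove this for two broader classes.

* A *discovery rule* uses only its own randomness and the record of which restarts returned a new minimum. The Boender–Rinnooy Kan and double-box rules have this form.
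* A *monotone count rule of order $r$* stops at the first $n$ with $(F_1(n),\dots,F_r(n))\in\mathcal A_n$, for deterministic sets $\mathcal A_n$. Each set is closed under decreasing the first coordinate. In addition, either all the sets are closed under increasing the other coordinates, or all are closed under decreasing them.

Order $1$ covers every rule that compares $G_n$ with a deterministic boundary. Higher orders allow a rule to treat repeats as evidence for stopping, or to widen its margin when there are many repeats.

**Theorem 4.** *Fix $c$ and $\delta$. Let $\tau$ be a discovery rule or a monotone count rule of order $r$, and suppose it is valid for every finitely supported distribution. Then*

$$\limsup_{N\to\infty}\frac{\Delta_N(\tau)}{N^{2/3}(\ln\ln N)^{1/3}}\ge\frac{C_r}{c},$$

*where $C_r>0$ depends only on $r$, and we take $r=1$ for discovery rules.*

*Proof.* A smaller delay forces the rule to stop in a specific time window on $p^{q,L}$, for $q$ slightly above $c$. A suitable dust model imitates these problems in too many of the windows. The full proof is in the appendix. □

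For Algorithm 1 the ratio in Theorem 4 tends to zero, by Theorem 2.

## 5 Conclusion

For $c\le1/2$ and $\delta\le1/4$, certifying a missing mass below $c$ among at most $N$ minima costs $\Theta((N^{2/3}\ell^{1/3}+\ell)/c)$ expected restarts beyond the oracle in the worst case. Knowing $N$ improves this by at most a constant factor. No retuning of the Good-Turing boundary achieves the same adaptivity.

The optimality is in the worst case over $\mathcal P_N$, and we make no claim for each individual distribution. The constant $K_0$ needed by our proof is very large, so the fine test shows what is possible and is not a practical proposal. The sharp constant in the delay remains open.

## A Appendix: Proofs and Lemmas

**Lemma 1.** *Let $c\in(0,1)$, and let $\tau$ depend on the labels only through their pattern of equalities. For every dust model $\mathbb Q$,*

$$\sup_{p\text{ finitely supported}}\mathbb P_p(\tau<\tau^*)\ge\mathbb Q(\tau<\infty).$$

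*Proof.* Fix $n$ and take $L$ large. Replace the dust by $L$ equal atoms of total mass $q=c/(1-n/L)$. Keep at most the first $L$ atoms of the discrete part, rescaled to total mass $1-q$. For the resulting distribution, $M_n\ge c$ surely, so $\tau\le n$ is an error. As $L\to\infty$, the law of the equality pattern of the first $n$ labels converges in total variation to its law under $\mathbb Q$. The supremum is therefore at least $\mathbb Q(\tau\le n)$, for every $n$. □

We also use two published results.

**Lemma 2** (Gut, 1986). *Let $S_n$ be a sum of $n$ independent Bernoulli$(c)$ variables. If $u_j$ is a strictly increasing sequence of integers with $u_{j+1}/u_j$ bounded, then almost surely*

$$\liminf_{j\to\infty}\frac{S_{u_j}-cu_j}{\sqrt{2c(1-c)u_j\ln\ln u_j}}=-1.$$

**Lemma 3** (Karlin, 1967; see Gnedin et al., 2007). *Suppose a discrete distribution satisfies $|\{i:p_i\ge x\}|\sim x^{-1/2}g(1/x)$ as $x\to0$, with $g$ slowly varying. Then for each $j\ge1$, almost surely,*

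$$F_j(n)\sim\kappa_j\sqrt n\,g(n),\qquad\kappa_j=\frac{\Gamma(j-1/2)}{2\,j!}.$$

The constants $\kappa_j$ decrease in $j$, and $\kappa_1=\sqrt\pi/2<0.9$.

### Proof of Theorem 1

Let $a^*=\min\{a:m_a<c\}$ and $\sigma^*=t_{a^*}$. An error occurs exactly when $\sigma<\sigma^*$. For each block put $\Xi_{K,b}=\sum_{a=b-K}^{b-1}\xi_a$. This is a gamma variable of shape $K$, independent of $\pi$. The Chernoff bound gives

$$\mathbb P(\Xi_{K,b}\ge K+y\sqrt K)\le e^{-y^2/4}\qquad(0\le y\le\sqrt K). \tag{5}$$

*Termination.* The event $\{m_K\le c/4,\ \Xi_{K,2K}\ge K/2\}$ has probability tending to one as $K\to\infty$. On this event, either block $(K,K)$ never ends or block $(K,2K)$ has length at least $2K/c$. In both cases a coarse test is passed.

*Coarse errors.* Suppose a block passes the coarse test before $\sigma^*$. All of its waiting periods that have begun have rate at least $c$. By (F2), $\Xi_{K,b}\ge K+z_K\sqrt K$, which has probability at most $\delta/K^2$. There are $K$ blocks per level, so coarse errors have total probability at most $\delta\sum_K1/K\le\delta/32$.

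*Fine errors.* By Proposition 2, the union of all the events $\mathcal B_{K,b,j}$ has probability at most $\sum_{K\text{ fine}}kK^{-3}\le\delta/4$.

Define the *margin* of a block at a fine level as $x=\sqrt K(m_b/c-1)$. Call the block *exposed* if

$$m_{b+K}\ge c,\qquad\text{and}\qquad m_{b+jK}<c\ \text{ for every integer } j \text{ with }\max\{x,1\}\le j\le k .$$

Exposure is determined by $\pi$. An exposed block has $x>1$, since otherwise $j=1$ gives a contradiction. If none of the events $\mathcal B_{K,b,j}$ occurs, every block that passes the fine test before $\sigma^*$ is exposed.

Condition on $\pi$. Consider an exposed block, and let $\bar x=\min\{x,k\}$. Every waiting period of the block has rate at least $c(1+\bar x/\sqrt K)$. The length requirement of the fine test thus forces

$$\Xi_{K,b}\ge K+(4\sqrt\ell+\bar x)\sqrt K.$$

At a fine level $\ell\le\ln K$, so $4\sqrt\ell+k\le\sqrt K$ for large $K_0$. By (5), the block meets the length requirement with conditional probability at most

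$$\delta^4e^{-\bar x^2/4}. \tag{6}$$

It remains to sum (6) over the exposed blocks. Those with $x>k$ contribute at most $\delta^4\sum_KKe^{-k^2/4}\le\delta^4$.

Now fix $j\ge2$, and consider the exposed blocks with $x\le k$ and $\lceil x\rceil=j$. Each satisfies

$$b+K<a^*\le b+jK,$$

so there are at most $j$ of them at any one level. Suppose $(K,b)$ and $(K',b')$ are two of them, with margins $x,x'$ and with $K\ge jK'$. Then $b'\ge a^*-jK'\ge a^*-K>b$, and hence $m_{b'}\le m_b$. This gives

$$\frac1{\sqrt{K'}}<\frac{x'}{\sqrt{K'}}\le\frac x{\sqrt K}\le\frac j{\sqrt K},$$

so $K<j^2K'$. Thus any two of the levels involved differ by a factor less than $j^2$. There are at most $1+2\log_2j\le2j$ such levels, and so at most $2j^2$ such blocks. Summing over $j$, they contribute at most

$$\delta^4\sum_{j\ge2}2j^2e^{-(j-1)^2/4}\le18\,\delta^4.$$

Altogether, the error probability is at most $\delta/32+\delta/4+19\delta^4<\delta$. □

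### Proof of Theorem 2

Fix $p\in\mathcal P_N$. Let $K$ be the smallest power of two that is at least $A(N^{2/3}\ell^{1/3}+\ell)$. Here $A\ge K_0$ is an absolute constant, chosen large enough in terms of $K_0$. Then $K$ is a level, and

$$K^{3/2}\ge A^{3/2}N\sqrt\ell,\qquad K^2\ge N+4K. \tag{7}$$

The second inequality ensures that the blocks at this level never run out. Because of the coarse test, each of them ends within time $2K/c$ of its start unless the rule stops.

*Claim. Let $a$ be a multiple of $K$. Given any history up to $t_a<\infty$ with $m_a<c$, the rule has stopped by time $t_a+8K/c$ with probability at least $1/2$.*

Facts (F1)–(F3) continue to hold for the later discoveries under this conditioning. Let $B_1,\dots,B_4$ be the next four blocks at level $K$. Call discovery $d+1$ *large* if $w_{d+1}\ge m_d/(2N)$. The undiscovered minima that violate this inequality have total mass at most $m_d/2$. So each discovery is large with conditional probability at least $1/2$. Consider three events.

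1. Each of $B_1$ and $B_3$ contains at least $K/4$ large discoveries. By Hoeffding's inequality, this fails with probability at most $2e^{-K/8}$.
2. The sums $\Xi$ for $B_2$ and $B_4$ are both at least $K-4\sqrt K$. By Chebyshev's inequality, this fails with probability at most $1/8$.
3. If $K$ is fine, $B_3$ is completed, and the quantity $V$ for $B_2$ is at least $312\Lambda$, then the score of $B_2$ is at least $V/24\ge13\Lambda$. By (2) and Chebyshev's inequality, this fails with probability at most $576\cdot81^k/(312\Lambda)\le1/8$.

All three hold with probability at least $1/2$. Suppose they hold and the rule has not stopped by $t_a+8K/c$. Then all four blocks were completed, each with length at most $2K/c$. If $K$ is fine, the fine test of $B_2$ has also been performed.

Event 1 gives $m_{a+K}\le c(1-1/2N)^{K/4}\le ce^{-K/8N}$. By event 2 and (7), the length of $B_2$ is at least

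$$\frac{K-4\sqrt K}{c}\Big(1+\frac K{8N}\Big)\ge\frac{K+\big(A^{3/2}\sqrt\ell/16-4\big)\sqrt K}{c}. \tag{8}$$

If $K$ is not fine, then $z_K\le2\sqrt{3\ell+2\ln K_0}$. For large $A$, (8) then shows that $B_2$ passed the coarse test, a contradiction. So $K$ is fine, and (8) shows that $B_2$ meets the length requirement of the fine test.

The length of $B_4$ is at least $(K-4\sqrt K)/m_{a+3K}$ and at most $2K/c$. Hence $m_{a+3K}\ge c/4$, and every large discovery in $B_3$ has mass at least $c/(8N)$. By event 1,

$$V\ge\frac K4\min\Big\{\frac{kK}{8N},1\Big\}=\min\Big\{\frac{K^{3/2}}{32N}\Lambda,\ \frac K4\Big\}\ge312\Lambda$$

for large $A$ and $K_0$. By event 3, $B_2$ passed the fine test. This contradiction proves the claim.

Let $s\ge\sigma^*$ be a stopping time. By time $s+2K/c$, either the rule has stopped or a new block at level $K$ has started. The claim therefore gives

$$\mathbb P(\sigma>s+10K/c\mid\text{history up to }s)\le1/2.$$

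Iterating from $s=\sigma^*$ yields $\mathbb E(\sigma-\sigma^*)^+\le20K/c$. The restarts form a Poisson process of rate one, and $\sigma$ and $\sigma^*$ are stopping times. Thus $\mathbb E(\tau-\tau^*)^+=\mathbb E(\sigma-\sigma^*)^+$, and the theorem holds with $C=40A$. □

### Proof of Theorem 4

Let $\beta=(\kappa_r/120)^{2/3}<1/8$ and $C_r=\beta/8$. Suppose the conclusion fails. For large $L$ put

$$\eta=\beta\Big(\frac{\ln\ln L}L\Big)^{1/3},\qquad q=c(1+\eta),\qquad n_L=\frac{\eta L}c,\qquad W_L=(n_L/2,\,3n_L].$$

Our supposition gives $\Delta_{L+1}(\tau)\le n_L/8$ for all large $L$. Write $\mathbb P_L$ for the law under $p^{q,L}$. All limits below are as $L\to\infty$ with $c$ fixed.

*The stopping window.* Let $D_n$ be the number of distinct light minima found, and let $R_n=S_n-D_n$. Counting pairs of equal light labels gives

$$\mathbb E_LR_{\lfloor3n_L\rfloor}\le\frac{(3n_Lq)^2}{2L}=(4.5+o(1))\eta^2L=o(\eta L). \tag{9}$$

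The heavy minimum is found after a geometric number of restarts. From then on, $M_n<c$ is equivalent to $D_n>\eta L/(1+\eta)$. By (9) and the law of large numbers, $\tau^*/n_L\to1$ in probability. Validity gives $\mathbb P_L(\tau<\tau^*)\le1/4$, and Markov's inequality gives $\mathbb P_L(\tau>\tau^*+n_L)\le1/8$. Hence

$$\mathbb P_L(\tau\in W_L)\ge5/8-o(1). \tag{10}$$

From now on $L$ runs through the large powers of $64$. The ratio of consecutive values of $n_L$ tends to $16$, so the windows $W_L$ are disjoint.

*Discovery rules.* Let $\zeta_n$ indicate that restart $n$ returns a new light label under $\mathbb P_L$, or a dust label under $\mathbb Q_0$. Under $\mathbb Q_0$, the record seen by the rule is the sequence $\zeta$ with its first zero changed to a one. The same holds under $\mathbb P_L$ unless a light label repeats before $0$ first appears, which has probability $o(1)$. Let $E_L$ be the event that the rule, run on this modified sequence, stops in $W_L$. The events $E_L$ are disjoint, and (10) gives $\mathbb P_L(E_L)\ge1/2$ for large $L$.

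Under $\mathbb Q_0$, the $\zeta_n$ are independent Bernoulli$(c)$ variables. Under $\mathbb P_L$, the conditional mean of $\zeta_n$ given its predecessors is $\mu_n=q(1-D_{n-1}/L)$. Uniformly for $n\le3n_L$,

$$\mathbb E_L(\mu_n-c)^2\le c^2\eta^2+\frac{q^2}{L^2}\,\mathbb E_LS_{\lfloor3n_L\rfloor}^2=(10+o(1))c^2\eta^2.$$

By the chain rule, the relative entropy between the two laws of $(\zeta_n)_{n\le3n_L}$ is at most

$$3n_L\frac{(10+o(1))c^2\eta^2}{c(1-c)}\le64\beta^3\ln\ln L.$$

Including the rule's own randomness does not change this. Now (4) gives

$$\mathbb Q_0(E_L)\ge\tfrac14(\ln L)^{-128\beta^3}\ge\frac1{4\ln L}.$$

The sum over the powers of $64$ diverges, which is impossible for disjoint events.

*Monotone count rules.* Under $\mathbb P_L$ we always have $F_1(n)\ge S_n-2R_n$, and $F_j(n)\le R_n+1$ for $j\ge2$. By (9), $R_{\lfloor3n_L\rfloor}\le19\eta^2L$ with probability at least $3/4$ for large $L$. Since $\eta^3L\to\infty$, Kolmogorov's inequality shows that $S_n\ge cn-\eta^2L$ for all $n\le3n_L$, with probability $1-o(1)$.

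By (10), these two events occur together with $\tau\in W_L$ with positive probability. So there are a deterministic time $u=u_L\in W_L$ and a vector $f\in\mathcal A_u$ with

$$f_1\ge cu-40\eta^2L,\qquad f_j\le20\eta^2L\quad(2\le j\le r).$$

Write $s_n=\sqrt{cn\ln\ln n}$. Since $u>n_L/2$, we have $\eta^2L\le(\sqrt2+o(1))\beta^{3/2}s_u$. By the choice of $\beta$, for large $L$,

$$f_1\ge cu-s_u/2,\qquad f_j\le\kappa_rs_u/4\quad(2\le j\le r). \tag{11}$$

The times $u_L$ increase with bounded ratios, and $2(1-c)\ge1$. By Lemma 2, in every dust model,

$$S_{u_L}\le cu_L-0.99\,s_{u_L}\quad\text{for infinitely many }L,\text{ almost surely}. \tag{12}$$

Suppose first that the sets $\mathcal A_n$ are closed under decreasing coordinates $2,\dots,r$. Under $\mathbb Q_0$, eventually $F_1(n)=S_n$ and $F_2(n)=\dots=F_r(n)=0$. By (11) and (12), the rule stops almost surely.

Suppose instead that they are closed under increasing these coordinates. Take the dust model with atoms of mass $c\ln\ln i/(4i^2)$ for $i\ge3$. These have total mass less than $c/4$, and we put the remaining non-dust mass on label $0$. Apply Lemma 3 with all the dust merged into one label, so that $g(y)=\frac12\sqrt{c\ln\ln y}$. Restoring the dust labels, almost surely for all large $n$,

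$$F_1(n)\le S_n+0.45\,s_n,\qquad F_j(n)\ge\kappa_rs_n/4\quad(2\le j\le r).$$

By (11) and (12), the rule again stops almost surely.

In both cases, Lemma 1 gives finitely supported distributions with error probability arbitrarily close to one. This contradicts validity. □
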